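# Relative Conditional Coverage for Time Series, Within and Beyond the Sample Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional coverage guarantees for time series usually bound the difference between actual and nominal miscoverage. Such bounds lose their meaning when the nominal level is smaller than the bound. We strengthen the coverage theorem of Yu, Zhu and Zhu (2026) for Conditional Quantile Adjusted Conformal Prediction (CQACP) to a guarantee on the *ratio* of actual to nominal miscoverage, simultaneously at all levels above a floor $a$. For stationary series driven by a finite-dimensional state, with quantile curves of Hölder smoothness $s$ on the Gaussian scale, we determine the minimax rate up to constants for every $a\le1/8$. No mixing condition is needed. When $s>1$, nested intervals can be calibrated below level $1/T$ from $T$ observations: this is possible exactly when $\log_+(1/(Ta))=o((\log T)^{(s-1)/(2s)})$. We also give guarantees for arbitrary base learners, and find the exact attainable exponent when the Cornish–Fisher coefficients decay geometrically.

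## 1. Introduction

Reserve levels and risk limits are set from prediction intervals that should fail very rarely. An interval that promises failure probability $10^{-4}$ and delivers $10^{-2}$ has a coverage error below one percent, yet it understates the risk a hundredfold. For these uses, error should be measured relative to the nominal level and conditionally on the current history.

Yu, Zhu and Zhu (2026), henceforth YZZ, stabilize tail quantile estimates by projecting them onto a Cornish–Fisher (CF) basis. Their Theorem 5.2 states that conditional coverage converges to $1-\alpha$. The level $\alpha$ is fixed, both endpoint levels must stay in a fixed central region, and consistency of the projected base learner is a hypothesis. The theorem therefore leaves open how far into the tails a smooth quantile curve can be calibrated.

We answer this question with a tail-extended version of CQACP. It estimates the quantile curve where data are available and continues it by polynomials in the Gaussian quantile. Our contributions are as follows.

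- For arbitrary base learners, we obtain a finite-sample coverage bound that is uniform in $\alpha$ and dispenses with the conditioning and sieve-balance assumptions of YZZ. With smoothness in the tails, mean-square accuracy yields relative coverage at vanishing levels (Theorem 5.1).
- For stationary state-driven series, we remove the consistency hypothesis and prove matching upper and lower bounds at every level (Theorem 5.2). This is our main result. It identifies the exact range of attainable levels, which one procedure reaches for every $s>1$ (Corollary 5.3).
- When the CF coefficients decay like $e^{-\mu k}$, we determine the smallest attainable level as a power of the base learner's error. The exponent has a phase transition at $\mu=1$ (Theorem 5.4).

## 2. Background and Related Work

### 2.1. Sequential score calibration for time series

EnbPI and SPCI (Xu & Xie, 2021; 2023) and the kernel-weighted method of Lee et al. (2025) have asymptotic conditional guarantees under weak dependence. He & Yang (2026) prove finite-sample conditional bounds and minimax calibration rates under polynomial $\beta$-mixing and a covariate density bounded below. They also treat rolling refits and multi-step forecasts, which we do not. Zhai et al. (2026) obtain marginal guarantees without mixing, and Ochoa Rivera & Tewari (2026) obtain nested sets with long-run coverage.

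These results concern additive error. Moreover, weighted or unweighted empirical quantiles cannot give relative coverage at levels $o(1/T)$. Even for independent scores, an interval with an observed score as an endpoint misses with probability of order at least $1/T$.

### 2.2. Prediction at extreme levels

Pasche et al. (2025) fit a generalized Pareto tail to calibration scores. They obtain conservative marginal coverage, provided that a confidence interval for an extreme quantile is valid. Conditional extremes are studied under domain-of-attraction assumptions by Daouia et al. (2013) and, for mixing series, by Bladt et al. (2025). The reach of particular extrapolation formulas is analyzed by de Valk (2016) and Albert et al. (2020), and Novak (2014) gives lower bounds for heavy tails. Our results instead use smoothness on the Gaussian scale, and our lower bounds apply to all interval rules.

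### 2.3. Cornish–Fisher expansion and extrapolation

The CF expansion (Cornish & Fisher, 1938) expresses a quantile through Hermite polynomials in $z=\Phi^{-1}(p)$. We take this scale, and nesting by a shared asymmetry ratio, from YZZ.

Several other tools are also borrowed. Extrapolation from geometrically spaced nodes is Richardson's method, in the form used for the extension operator of Seeley (1964). Sorting quantile estimates follows Chernozhukov et al. (2010). Forecasting from recent recurrences of a pattern follows Morvai et al. (1997). Theorem 5.4 is close in spirit to Batenkov et al. (2019), who extrapolate entire functions by weighted polynomial fits.

## 3. Problem Setup

We observe $(X_t,Y_t)$ for $t\le T$, together with $X_{T+1}$. Let $\mathcal F_{t-1}=\sigma(\{X_i,Y_i\}_{i<t},X_t)$. Given a fixed predictor $\widehat f$ and a known increasing bijection $V$ of $\mathbb R$, the score is
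$$\varepsilon_t=V(Y_t-\widehat f(X_t)).$$
YZZ take $V$ to be the identity, while $V=\operatorname{asinh}$ suits heavy tails. The conditional CDF $F_t$ of $\varepsilon_t$ given $\mathcal F_{t-1}$ is assumed continuous. Write $Q_t$ for its quantile function, $g_t=Q_t\circ\Phi$, and $\zeta_t=\Phi^{-1}\circ F_t$.

Let $\widehat Q_t$ be a nondecreasing estimate, with $\widehat Q_t(0)=-\infty$ and $\widehat Q_t(1)=\infty$. Let $\rho_t\in[0,1]$ be any $\mathcal F_{t-1}$-measurable asymmetry ratio. The intervals
$$\widehat C_{\alpha,t}=\{y:\widehat Q_t(\rho_t\alpha)\le V(y-\widehat f(X_t))\le\widehat Q_t(1-\alpha+\rho_t\alpha)\}\tag{1}$$
are nested in $\alpha$. Their conditional miscoverage and *relative coverage error* are
$$\pi_t(\alpha)=\mathbb P(Y_t\notin\widehat C_{\alpha,t}\mid\mathcal F_{t-1}),\qquad \mathcal E_t(a)=\sup_{a\le\alpha<1}\left|\frac{\pi_t(\alpha)}{\alpha}-1\right|.$$
This criterion penalizes both undercoverage and conservatism. If $\mathcal E_{T+1}(a_T)\to0$ for some $a_T\to0$, the conclusion of YZZ's theorem holds at every $\alpha$.

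Throughout, $\ell_a=\log(1/a)$, $\bar\Phi=1-\Phi$, $\log_+=\max(\log,0)$, and $\|v\|_n^2=n^{-1}\sum_iv_i^2$.

## 4. Tail-Extended Conditional Quantile Adjustment

### 4.1. Pilot estimates of the score-quantile curve

We use two nondecreasing pilot curves $\widetilde Q_t$.

*Sorted pilot.* Fix an equally spaced grid $\underline p=p_1<\dots<p_n=1-\underline p$. Let $\widetilde{\mathbf q}_t$ be any $\mathcal F_{t-1}$-measurable estimate of $\mathbf q_t=(Q_t(p_i))_i$, such as the CF fit of YZZ. Sort its entries and set $\widetilde Q_t(p)=\widetilde q_{(i)}$, where $p_i$ is the grid point nearest to $p$.

*Recurrence pilot.* Let $S_t\in\mathbb R^d$ be an observed, $\mathcal F_{t-1}$-measurable state, such as a window of residuals. Divide a cube into $N=\kappa^d$ equal cells. Take the $m$ most recent times $i<t$ at which $S_i$ lay in the cell of $S_t$, and let $\widetilde Q_t$ be the empirical quantile function of their scores. If $S_t$ is outside the cube, or there are fewer than $m$ such times, set $\widetilde Q_t=0$ on $(0,1)$.

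### 4.2. Monotone extension into the tails

Choose an anchor level $b\le1/8$. Put $M=\bar\Phi^{-1}(b)>1$ and $\widetilde g=\widetilde Q_t\circ\Phi$. For $0<h\le1/4$, let $K=\lfloor\log_2(1/h)\rfloor$ and
$$g^\circ(\pm(M+h))=\sum_{k=0}^{K-1}c_{k,K}\,\widetilde g(\pm(M+h-2^kh)),\qquad c_{k,K}=\prod_{\substack{0\le j<K\\ j\ne k}}\frac1{1-2^{k-j}}.\tag{2}$$
This is the value of the polynomial interpolating $\widetilde g$ at $K$ nodes in $\pm[M-1/2,M]$.

Set $\widehat g=\widetilde g$ on $[-M,M]$. For $z>M$, set
$$\widehat g(z)=\max\Big\{\widetilde g(M),\ \sup_{M<u\le z\wedge(M+1/4)}g^\circ(u)\Big\}.\tag{3}$$
For $z<-M$, use the mirror definition with a minimum and an infimum. The extended curve $\widehat Q_t=\widehat g\circ\Phi^{-1}$ is nondecreasing.

### 4.3. Implementation and selection of the anchor

Let $\beta$ be the smoothness in the state and $D=d/\beta$. Define
$$\psi_T(a)=\Big(\frac{\ell_a^{D}}{Ta}\Big)^{1/(2+D)},\qquad b_T=\frac{(\log T)^{D+(s-1)(2+D)/2}}{T}.$$
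For a floor $a$ and failure probability $\delta$, the *rate-optimal tuning* uses the cube $[0,1]^d$ and
$$b=a\vee b_T,\qquad \kappa=\lceil(\ell_b/\psi_T(b))^{1/\beta}\rceil,\qquad m=1\vee\lfloor\delta T/(2N)\rfloor.\tag{4}$$
It applies the extension when $a<b_T$, and otherwise takes $\widehat Q_t=\widetilde Q_t$. All floors $a<b_T$ thus share one family of intervals.

The *default tuning* requires no smoothness parameters. It always applies the extension, with the cube $[-\log T,\log T]^d$ and
$$\kappa=\lceil e^{(\log\log T)^2}\rceil,\qquad m=\lfloor T/(N\log T)\rfloor,\qquad b=(\log T)/m.\tag{5}$$

**Algorithm 1 (Tail-extended CQACP).**

1. Compute a pilot $\widetilde Q_t$ as in Section 4.1.
2. Where required, extend it beyond $[b,1-b]$ by (2) and (3).
3. Select $\rho_t$, for example by minimizing width at a reference level.
4. Return the intervals (1).

## 5. Theoretical Analysis

We first treat an arbitrary base learner. We then establish the minimax rate, and finally consider rapidly decaying CF coefficients.

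Appendix A.1 states four assumptions, and each result uses only some of them. Assumption 1 bounds the conditional density above. Assumption 2 defines a class $\mathcal H(s,L)$ of curves that are Hölder($s$) relative to their local slope. Assumption 3 requires stationarity and Hölder($\beta$) dependence on the state. Assumption 4 imposes CF coefficient decay $e^{-\mu k}$. All proofs are in Appendix A.

**Theorem 5.1** (Coverage from any base learner). *Use the sorted pilot.*

*(a) Suppose Assumption 1 holds. Take $\widehat Q_t=\widetilde Q_t$ and put $\epsilon=(4f_{\max}\|\widetilde{\mathbf q}_t-\mathbf q_t\|_n)^{2/3}+1/n$. Then*
$$|\pi_t(\alpha)-\alpha|\le2\epsilon$$
*for every $\alpha$ whose two endpoint levels lie in $(\underline p+\epsilon,1-\underline p-\epsilon)$. For all other $\alpha$, the bound $2\epsilon+4\underline p$ holds.*

*(b) Let $t=T+1$ and $r=r_T\to0$. Suppose that $p_i=i/(n+1)$, $n\ge r^{-2}$, and $\|\widetilde{\mathbf q}_t-\mathbf q_t\|_n=O_{\mathbb P}(r)$. Suppose also that $g_t\in\mathcal H(s,L)$ with $s>1$, and that its slope is at least a constant $\lambda>0$. With the extension at $b=r^2\ell_r^2$,*
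$$\mathcal E_{T+1}(a_T)\xrightarrow{\mathbb P}0\quad\text{whenever}\quad\log_+(r^2/a_T)=o\big(\ell_r^{(s-1)/(2s)}\big).$$

For the least squares CF fit of order $K$, Assumption 6 and Lemma A.4 of YZZ give $\|\widetilde{\mathbf q}_t-\mathbf q_t\|_n=O_{\mathbb P}(r_n+K^{-s})$ in their notation. On an equally spaced grid, with endpoint levels bounded away from its ends, part (a) therefore gives their conclusion for the sorted fit, uniformly in $\alpha$ and with a rate. Their Assumptions 7 and 8 are not needed. Those two assumptions force $s>1/2$ and $r_n=o(K^{-1/2})$, because taking the trace of their Gram matrix gives $B_K^2\ge cK$. Part (b) uses regularity in the tails to remove the central-region restriction as well.

For the main result, let $\mathcal P$ be the class of processes satisfying Assumption 3 with $S_t\in[0,1]^d$ and every conditional quantile curve in $\mathcal H(s,L)$. Define
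$$R_T(a)=\begin{cases}\left(\dfrac{(\log(1/a))^{d/\beta}}{Ta}\right)^{\beta/(2\beta+d)},&a\ge b_T,\\[3mm]\dfrac{(1+\log(b_T/a))^s}{(\log T)^{(s-1)/2}},&a<b_T.\end{cases}$$

**Theorem 5.2** (Minimax relative conditional coverage). *Fix $s\ge1$, $\beta\in(0,1]$, $d\ge1$, $L\ge2$ and $\delta\in(0,1)$. There are constants $c,C,T_0>0$ such that the following hold for all $T\ge T_0$ and all $a\in(0,1/8]$.*

*(a) The recurrence pilot with tuning (4) satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(1\wedge\mathcal E_{T+1}(a)>CR_T(a)\big)\le\delta.$$

*(b) Every $\mathcal F_T$-measurable prediction interval, with conditional miscoverage $\pi$, satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\pi/a-1|\ge c\,(1\wedge R_T(a))\big)\ge1/3.$$
*This remains true if the supremum is restricted to i.i.d. data.*

At a fixed level, the rate is $T^{-\beta/(2\beta+d)}$, with no logarithmic loss and no assumption of mixing, ergodicity or a design density. At every level, arbitrary stationary dependence of the states costs only a constant factor, as does simultaneous coverage of all $\alpha\ge a$. Smoothness of the quantile curve affects the rate only below $b_T$, where it turns polynomial growth of the error in $1/a$ into polylogarithmic growth.

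**Corollary 5.3** (Exact range of attainable levels). *Let $a_T\le1/8$ and $s>1$. There exist intervals with $\mathcal E_{T+1}(a_T)\to0$ in probability, uniformly over $\mathcal P$, if and only if*
$$\log_+\frac1{Ta_T}=o\big((\log T)^{(s-1)/(2s)}\big).\tag{6}$$
*For $s=1$, the necessary and sufficient condition is $Ta_T/(\log T)^{d/\beta}\to\infty$.*

*Moreover, let a process satisfy Assumption 3 on $\mathbb R^d$, with $g_x\in\mathcal H(s,L(x))$ for some $s>1$ and locally bounded $L(\cdot)$. Then the default tuning (5) gives $\mathcal E_{T+1}(a_T)\xrightarrow{\mathbb P}0$ whenever (6) holds.*

Thus any $s>1$ permits the level $1/(T(\log T)^A)$ for every fixed $A$. No finite $s$ permits $T^{-1-\epsilon}$ uniformly over the class. Condition (6) involves neither $d$ nor $\beta$.

Polynomially smaller levels require more smoothness. Let $\bar H_k=H_k/\sqrt{k!}$ be the orthonormal Hermite polynomials, and let $\theta_k$ be the coefficients of $g_{T+1}$ in this basis. Define
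$$\gamma^*(\mu)=\max_{v\ge1}\frac{1+v}{2}\Big(1-\frac{\log v}{2\mu}\Big).$$

**Theorem 5.4** (Exact exponent for a global CF fit). *Suppose Assumption 4 holds at $t=T+1$. Let $r=r_T\to0$ and $K=\lceil\ell_r/\mu\rceil$. Suppose the base learner's coefficients satisfy $\sum_{k<K}(\widetilde\theta_k-\theta_k)^2=O_{\mathbb P}(r^2)$.*

*(a) Put $\widetilde g=\sum_{k<K}\widetilde\theta_k\bar H_k$. Let $\widehat g(z)=\max_{[0,z]}\widetilde g$ for $z\ge0$ and $\widehat g(z)=\min_{[z,0]}\widetilde g$ for $z<0$. With $\widehat Q_{T+1}=\widehat g\circ\Phi^{-1}$,*
$$\mathcal E_{T+1}(r^{2\gamma})\xrightarrow{\mathbb P}0\quad\text{for all }0<\gamma<\gamma^*(\mu).$$

*(b) Let $\gamma>\gamma^*(\mu)$, $L\ge e^\mu$, $\lambda\le1/2$ and $T\le r^{-2}$. For every interval rule using the coefficients and the $T$ scores, there are i.i.d. score laws and a base learner satisfying the hypotheses such that $|\pi/r^{2\gamma}-1|\ge1/2$ with probability at least $1/2-o(1)$.*

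The coefficient hypothesis is Assumption 6 of YZZ with the grid average replaced by an integral over $(0,1)$. The objective defining $\gamma^*$ has derivative $\frac12[1-(\log v+1+1/v)/(2\mu)]$. Hence $\gamma^*=1$ for $\mu\le1$ and $\gamma^*>1$ for $\mu>1$. For example, $\gamma^*(2)\approx2.64$, so a root-$T$ accurate learner then gives relative coverage down to $T^{-2.6}$.

## 6. Examples

### 6.1. Conditional heteroskedasticity

Let $Y_t-\widehat f(X_t)=\sigma(S_t)Z_t$, where $(S_t,Z_t)$ is stationary, $Z_t$ is independent of $\mathcal F_{t-1}$, and $\log\sigma$ is Hölder($\beta$). Stationary ARCH($d$) residuals have this form. For Gaussian $Z_t$ and $V$ the identity, $g_x(z)=\sigma(x)z$ and
$$\zeta_{x'}(g_x(z))-z=(\sigma(x)/\sigma(x')-1)z.$$
The last part of Corollary 5.3 therefore applies for every $s>1$.

### 6.2. Heavy tails with no tail index

Take $V=\operatorname{asinh}$ and $g(z)=\int_0^z\sqrt{1+u^2}\,(2+\sin u)\,du$. The slope is of order $1+|z|$, and each higher derivative is $O(1+|z|)$. So for every $s$, the curve lies in some $\mathcal H(s,L)$.

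At $y=\sinh g(z)$, as $z\to\infty$, the residual exceeds $2y$ and $y$ with probabilities in the ratio $2^{-1/(2+\sin z)}+o(1)$. This ratio has no limit, so the law lies in no extreme-value domain of attraction. Corollary 5.3 still calibrates it below $1/T$.

## 7. Conclusion

Smoothness on the CF scale supports relative conditional coverage beyond the sample range, and Theorem 5.2 determines the best possible accuracy at each level. The tail results require regularity on the whole line, whereas YZZ assume it only centrally. Theorem 5.2 also requires an observed state that summarizes the past. Our results are theoretical: the constants are not optimized, and convergence beyond the sample is necessarily slow under finite smoothness. Adapting to unknown $(s,\beta)$ at the exact rate, beyond the consistency given by Corollary 5.3, remains open.

## References

- Albert, C., Dutfoy, A., and Girard, S. (2020). Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* 23.
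- Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.
- Bladt, M., Glargaard, L., and Henningsen, T. (2025). Conditional extreme value estimation for dependent time series. arXiv:2503.22366.
- Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78.
- Cornish, E. A. and Fisher, R. A. (1938). Moments and cumulants in the specification of distributions. *Rev. Int. Stat. Inst.* 5.
- Daouia, A., Gardes, L., and Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli* 19.
- de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes* 19.
- He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: Conditional coverage and sharp score calibration rates. arXiv:2611.12004.
- Lee, J., Xu, C., and Xie, Y. (2025). Kernel-based optimally weighted conformal time-series prediction. arXiv:2405.16828.
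- Morvai, G., Yakowitz, S., and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inf. Theory* 43.
- Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20.
- Ochoa Rivera, E. and Tewari, A. (2026). Online conformal prediction: Enforcing monotonicity via online optimization. arXiv:2605.12668.
- Pasche, O. C., Lam, H., and Engelke, S. (2025). Extreme conformal prediction: Reliable intervals for high-impact events. arXiv:2505.08578.
- Seeley, R. T. (1964). Extension of $C^\infty$ functions defined in a half space. *Proc. Amer. Math. Soc.* 15.
- Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.
- Xu, C. and Xie, Y. (2021). Conformal prediction for time series. arXiv:2010.09107.
- Xu, C. and Xie, Y. (2023). Sequential predictive conformal inference for time series. *ICML*.
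- Yu, C., Zhu, Z., and Zhu, K. (2026). Conditional quantile adjusted conformal prediction for time series. *ICML*, PMLR 306.
- Zhai, P. S., Cheng, M., and Wu, W. B. (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

# A. Proof

Constants $c,C>0$ may change between lines. They depend only on the fixed parameters of the result being proved, never on $T$, $a$ or $b$.

## A.1. Assumptions

**Assumption 1** (Bounded density). $Q_t(p')-Q_t(p)\ge(p'-p)/f_{\max}$ for $\underline p\le p<p'\le1-\underline p$.

This follows from the upper density bound in Assumption 5 of YZZ.

**Assumption 2** (Smoothness). For $s\ge1$, a curve $g$ belongs to $\mathcal H(s,L)$ if, for every $z\in\mathbb R$, there are $w>0$ and a polynomial $P$ of degree less than $s$ such that
$$w\le\frac{g(u')-g(u)}{u'-u}\le Lw,\qquad|g(u)-P(u)|\le Lw|u-z|^s$$
for all distinct $u,u'\in[z-1,z+1]$.

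The local slope $w$ is unknown and may vary with $z$.

**Assumption 3** (Stationary state). The process $(S_t,\varepsilon_t)$ is strictly stationary, and $F_t=F(\cdot\mid S_t)$ for a fixed kernel. Write $g_x,\zeta_x$ for the curves at state $x$. For all $z$, and all states with $\|x-x'\|_\infty\le1$,
$$|\zeta_{x'}(g_x(z))-z|\le L\|x-x'\|_\infty^\beta(1+|z|).$$

This condition does not depend on $V$. The factor $1+|z|$ allows the scale to change with the state.

**Assumption 4** (Geometric CF coefficients). $g_t=\sum_{k\ge0}\theta_k\bar H_k$ with $|\theta_k|\le Le^{-\mu k}$ and $g_t'\ge\lambda$, for constants $\mu,\lambda>0$.

The coefficients may depend on the whole history. Stationarity is not required.

## A.2. Proof of Theorem 5.1

Put $\bar p(z)=\bar\Phi(|z|)$ and $W_a(p)=\max\{a,\ p\wedge(1-p)\}$. For $\alpha\ge a$, both endpoint levels in (1) have $W_a\le\alpha$. Hence
$$|F_t(\widehat Q_t(p))-p|\le\omega W_a(p)\ \text{ for all }p\quad\Longrightarrow\quad\mathcal E_t(a)\le2\omega.\tag{7}$$

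We use the standard Gaussian estimates
$$z\vee\tfrac12\le\phi(z)/\bar\Phi(z)\le1+z,\qquad\log(1/\bar\Phi(z))\asymp(1+z)^2\qquad(z\ge0).\tag{8}$$
They give $\phi(u)\asymp(1+|z|)\bar p(z)$ whenever $(1+|z|)|u-z|\le1$. On that range, integration yields
$$|\Phi(u)-\Phi(z)|\asymp(1+|z|)\,|u-z|\,\bar p(z).\tag{9}$$

**Lemma A.1** (From the Gaussian scale to probabilities). *Let $a\le1/8$ and $0<\omega\le1$. Suppose $\chi:\mathbb R\to[-\infty,\infty]$ is nondecreasing and*
$$(1+|z|)|\chi(z)-z|\le\omega\max\{1,a/\bar p(z)\}\quad\text{whenever }\bar p(z)\ge\omega a.$$
*Then $|\Phi(\chi(z))-\Phi(z)|\le C\omega W_a(\Phi(z))$ for all $z$.*

*Proof.* If $\bar p(z)\ge\omega a$, the right side of the hypothesis is at most one, so (9) applies. Let $\bar\Phi(z_0)=\omega a$. For $z>z_0$, monotonicity and the bound at $z_0$ place both $\bar\Phi(\chi(z))$ and $\bar\Phi(z)$ in $[0,C\omega a]$. The lower tail is symmetric. $\square$

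**Lemma A.2** (Stability of the extension). *Let $g_t\in\mathcal H(s,L)$ and $a\le b\le1/8$. Suppose that $|F_t(\widetilde Q_t(p))-p|\le\omega W_b(p)$ on $[b,1-b]$. Put*
$$\tau=\omega+\ell_b^{-(s-1)/2}(1+\log(b/a))^s.$$
*If $\tau\le c$, the extended curve satisfies $\mathcal E_t(a)\le C\tau$. The constants depend only on $s$ and $L$.*

*Proof.* Write $g=g_t$ and $\chi=\zeta_t\circ\widehat g$. Since $g$ is continuous and strictly increasing, $y=g(\zeta_t(y))$ whenever $\zeta_t(y)$ is finite. For small $\omega$, (9) and monotonicity of $\Phi$ give
$$(1+|u|)|\chi(u)-u|\le C\omega\qquad(|u|\le M).\tag{10}$$
Thus at every node $u$ in (2), we have $\widetilde g(u)=g(\chi(u))$ and $|\chi(u)-u|\le C\omega/M$.

Because $\prod_{i\ge1}(1-2^{-i})>1/4$,
$$|c_{k,K}|=\prod_{i=1}^k(2^i-1)^{-1}\prod_{i=1}^{K-1-k}(1-2^{-i})^{-1}\le16\cdot2^{-k(k+1)/2}.$$
Consequently $\sum_k|c_{k,K}|2^{ks}\le C$, uniformly in $K$.

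Let $z=M+h$, and take $w,P$ from Assumption 2 at $z$. If $h$ is below a small constant, then $K\ge\lceil s\rceil$, so (2) reproduces $P$. Also $P(z)=g(z)$. Every node $u$ and its image $\chi(u)$ lie within distance one of $z$. Therefore
$$|g^\circ(z)-g(z)|\le Lw\sum_k|c_{k,K}|\,(C\omega/M+2^{ks}h^s)\le w\,e(h),$$
where $e(h)=C(\omega/M+h^s)\le1$. The lower slope bound gives
$$g(z-e(h))\le g^\circ(z)\le g(z+e(h)).$$
Since $g$ and $e$ are increasing, the running supremum (3) obeys the same bounds. The lower tail is symmetric. So, for a constant $c_1>0$,
$$(1+|z|)|\chi(z)-z|\le C(\omega+Mh^s)\qquad(|z|=M+h,\ 0<h\le c_1).\tag{11}$$

Now take any $|z|=M+h$ with $\bar p(z)\ge\tau a$. Put $x=\max\{1,a/\bar p(z)\}\le1/\tau$. By (8),
$$Mh\le\log(b/\bar p(z))\le(1+\log(b/a))(1+\log x).$$
As $M^2\asymp\ell_b$, it follows that $Mh^s\le C\tau(1+\log x)^s$. Using $x\le1/\tau$ and $M>1$, we get $h\le c_1$ when $\tau$ is small.

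Since $(1+\log x)^s\le Cx$, (10) and (11) verify the hypothesis of Lemma A.1 with $C\tau$ in place of $\omega$. Conclude by (7). $\square$

*Proof of Theorem 5.1.* The vector $\mathbf q_t$ is increasing. By the rearrangement inequality, sorting does not increase $\Delta_n=\|\widetilde{\mathbf q}_t-\mathbf q_t\|_n$.

(a) Suppose $F_t(\widetilde q_{(i)})>p_i+x$, where $x>0$ and $p_i+x\le1-\underline p$. At least $x(n-1)/2\ge xn/4$ grid points $p_j$ lie in $[p_i,p_i+x/2]$. For each of them,
$$\widetilde q_{(j)}-Q_t(p_j)\ge Q_t(p_i+x)-Q_t(p_i+x/2)\ge x/(2f_{\max}).$$
Thus $\Delta_n^2\ge x^3/(16f_{\max}^2)$, so $x\le x_0:=(4f_{\max}\Delta_n)^{2/3}$. Downward errors are symmetric.

It follows that $|F_t(\widetilde q_{(i)})-p_i|\le x_0$ if $p_i\in(\underline p+x_0,1-\underline p-x_0)$, and that this error is always at most $x_0+\underline p$. Rounding a level to the grid adds at most $1/n$ inside $[\underline p,1-\underline p]$ and at most $\underline p$ outside. Adding the two endpoint errors proves (a).

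(b) Fix $x\in(0,1/2)$ and a grid point with $q=p_i\wedge(1-p_i)\ge b/2$. On $[p_i-xq,p_i+xq]$, (8) gives $\phi(\Phi^{-1}(p))\le Cq\sqrt{\ell_b}$. The slope of $Q_t$ there is therefore at least $c\lambda/(q\sqrt{\ell_b})$.

If $|F_t(\widetilde q_{(i)})-p_i|>xq$, the argument in (a) gives at least $nxq/2$ coordinates with error at least $c\lambda x/\sqrt{\ell_b}$. Hence
$$\Delta_n^2\ge c\lambda^2x^3b/\ell_b\ge c\lambda^2x^3r^2\ell_r.$$
This event does not depend on $i$, and its probability tends to zero. Rounding costs at most $1/n=o(b)$. Lemma A.2 thus applies with $\omega=o_{\mathbb P}(1)$ and $a=a_T\wedge b$. Finally,
$$\log(b/a)\le2\log\ell_r+\log_+(r^2/a_T)=o\big(\ell_b^{(s-1)/(2s)}\big),$$
so $\tau=o_{\mathbb P}(1)$. $\square$

## A.3. Proof of Theorem 5.2 and Corollary 5.3

Let $J_t\in\{1,\dots,N\}$ label the cell of $S_t$, with $J_t=0$ outside the cube. The variable $U_t=F_t(\varepsilon_t)$ is $\mathcal F_t$-measurable, uniform, and independent of $\mathcal F_{t-1}$.

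**Lemma A.3** (Recent recurrences). *Let $B\subset[0,1]^m$ have Lebesgue measure $|B|$. Call $t$ bad if $J_t\ne0$ and either its cell has fewer than $m$ earlier visits, or the vector of $U_i$ at the last $m$ such visits lies in $B$. Under Assumption 3,*
$$\mathbb P(T+1\text{ is bad})\le Nm/(T+1)+|B|.$$

*Proof.* At most $Nm$ times have too few earlier visits. Map each other bad time $t\le T+1$ to the earliest of its $m$ selected visits. This map is injective.

Fix $i\le T$. Set $t_1=i$, and let $t_{k+1}$ be the first $t>t_k$ such that $J_t=J_i$ or $t>T$. These times are bounded, and $\{t_k=t\}\in\mathcal F_{t-1}$. On that event, $U_{t_1},\dots,U_{t_{k-1}}$ are determined by $\mathcal F_{t-1}$. Summing over $t$ shows that $U_{t_k}$ is uniform and independent of its predecessors; this is Doob's optional skipping argument.

If $i$ is the image of a bad time, then $(U_{t_1},\dots,U_{t_m})\in B$, which has probability $|B|$. Therefore
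$$\sum_{t=1}^{T+1}\mathbb P(t\text{ is bad})\le Nm+T|B|.$$

If $T+1$ is bad, it remains bad when only its last $t-1$ predecessors are retained: either too few visits remain, or the same $m$ visits are selected. Stationarity of $(J_t,U_t)$ gives $\mathbb P(T+1\text{ is bad})\le\mathbb P(t\text{ is bad})$ for every $t\le T+1$. Average over $t$. $\square$

**Lemma A.4** (Relative accuracy of the recurrence pilot). *Suppose Assumption 3 holds and every $g_x$ is continuous. Let the cells have side $h_0\le1$, and let $b\le1/8$. Put*
$$\nu=Lh_0^\beta\ell_b+(\delta mb)^{-1/2}.$$
*If $\nu\le c$, then with probability at least $1-\delta-Nm/T-\mathbb P(J_1=0)$,*
$$|F_{T+1}(\widetilde Q_{T+1}(p))-p|\le C\nu W_b(p)\quad\text{for all }p\in(0,1).$$
*Here $c$ and $C$ are absolute constants.*

*Proof.* Let $G$ be the empirical CDF of $m$ independent uniforms. Then $G(u)/u$ is a reverse martingale and $(G(u)-u)/(1-u)$ is a martingale (Shorack & Wellner, 1986). Doob's inequality gives
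$$\mathbb P\Big(\sup_{u\ge b}|G(u)/u-1|>x\Big)\le\frac1{x^2mb},\qquad \mathbb P\Big(\sup_{u\le b}|G(u)-u|>xb\Big)\le\frac2{x^2mb}.$$
Together with their mirror images, these imply that
$$|G(u)-u|\le\sqrt{6/(\delta mb)}\;W_b(u)\quad\text{for all }u\in[0,1]$$
outside a set of measure at most $\delta$. By Lemma A.3, the pilot's $m$ visits exist and their $U_i$ satisfy this bound with the stated probability. Work on that event, with $G$ now their empirical CDF, and write $t=T+1$.

For a selected time $i$, put $\chi=\zeta_i\circ g_t$. Assumption 3 and (8) give
$$(1+|z|)|\chi(z)-z|\le CLh_0^\beta\log(1/\bar p(z))\le C\nu\max\{1,b/\bar p(z)\}.$$
Lemma A.1 yields $|F_i(y)-F_t(y)|\le C\nu W_b(F_t(y))$ on the range of $g_t$. Monotonicity extends this to all $y$.

Choose $\nu'=C\nu\le1/6$ to dominate the coefficients of $W_b$ in both bounds. Let $\widetilde F$ be the empirical CDF of the selected scores, and put $u=F_t(y)$. Then
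$$\varepsilon_i\le y\ \Rightarrow\ U_i\le u+\nu'W_b(u),\qquad U_i<u-\nu'W_b(u)\ \Rightarrow\ \varepsilon_i<y.$$
Since $W_b$ is 1-Lipschitz,
$$\widetilde F(y)\le u+3\nu'W_b(u),\qquad \widetilde F(y-)\ge u-3\nu'W_b(u).$$
At $y=\widetilde Q_t(p)$ we have $\widetilde F(y-)\le p\le\widetilde F(y)$. Hence $|u-p|\le3\nu'(W_b(p)+|u-p|)$, which gives $|u-p|\le6\nu'W_b(p)$. $\square$

*Proof of Theorem 5.2(a).* For large $T$, we have $b_T\le1/8$ and $\frac12\log T\le\ell_{b_T}\le\log T$. Therefore
$$\tfrac12(\log T)^{-(s-1)/2}\le\psi_T(b_T)\le(\log T)^{-(s-1)/2}.\tag{12}$$
We may assume that $R_T(a)$ is below a small constant, since otherwise the claim is trivial. Put $\psi=\psi_T(b)\le R_T(a)$. The tuning (4) gives
$$\kappa^{-\beta}\ell_b\le\psi,\qquad N\le2^d(\ell_b/\psi)^D,\qquad Tb/N\ge2^{-d}\psi^{-2}.$$
For small $\psi$, it follows that $Nm/T\le\delta/2$ and $mb\ge c\delta\psi^{-2}$. Lemma A.4, applied with $\delta/2$, bounds the pilot's error by $C\psi W_b(p)$ with probability at least $1-\delta$. If $a\ge b_T$, conclude by (7). If $a<b_T$, conclude by Lemma A.2 and (12). $\square$

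**Lemma A.5** (Divergence of a perturbed quantile curve). *Let $Z$ be standard normal. Let $\Delta$ be continuously differentiable, with $\Delta'\ge-1/2$ and with $\Delta,\Delta'$ of polynomial growth. Then*
$$\mathrm{KL}\big(\mathrm{Law}(Z+\Delta(Z))\,\|\,\mathrm{Law}(Z)\big)\le\mathbb E[\Delta(Z)^2+\Delta'(Z)^2].$$

*Proof.* By a change of variables, the divergence equals $\mathbb E[Z\Delta+\Delta^2/2-\log(1+\Delta')]$. Now use $\mathbb E[Z\Delta]=\mathbb E\Delta'$ and the inequality $x-\log(1+x)\le x^2$ for $x\ge-1/2$. $\square$

*Proof of Theorem 5.2(b).* We use Assouad's hypercube method, perturbing both tails outward.

*Step 1: Parameters.* Let $z_1=\bar\Phi^{-1}(2a)$, so $z_1>2/3$ and $z_1^2\asymp\ell_a$. Put
$$y=1+\log_+(b_T/a),\qquad \xi=\tfrac12\min\{y,1+z_1\}.$$
We claim that
$$\min\{1,\ z_1^{1-s}\xi^s,\ \psi_T(a)e^{-\xi/(2+D)}\}\ge c\,(1\wedge R_T(a)).\tag{13}$$
If $a\ge b_T$, then $\xi=1/2$, and (12) gives $R_T(a)=\psi_T(a)\le\psi_T(b_T)\le Cz_1^{1-s}$. This proves (13) in that case.

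Suppose $a<b_T$. Then $\psi_T(a)\ge\psi_T(b_T)e^{(y-1)/(2+D)}$. The third entry in (13) is thus at least
$$c(\log T)^{-(s-1)/2}e^{y/(4+2D)}\ge cR_T(a).$$
If $y\ge1+z_1$, the second entry is at least $c$. Otherwise $\ell_a\le\log T+y\le\log T+C\sqrt{\ell_a}$, so $z_1^2\le C\log T$ and the second entry is at least $cR_T(a)$. This proves (13).

Let $\Gamma$ be $c_0$ times the minimum in (13), for a small constant $c_0$. Set $A=\Gamma/z_1$ and $h=\xi/(1+z_1)\le1/2$.

*Step 2: A family in $\mathcal P$.* Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Delta$ be odd, with
$$\Delta(z)=A\varphi((z-z_1+h)/h)\qquad(z\ge0).$$
It vanishes near zero and satisfies $|\Delta(z)|\le A(1+|z|)/z_1$. Also $A/h\le Ah^{-s}\le Cc_0$. By Taylor's theorem, $z+\vartheta\Delta(z)$ belongs to $\mathcal H(s,2)$, with $w=1$, for all $\vartheta\in[0,1]$.

Divide $[0,1]^d$ into $\kappa^d$ equal cells. On cell $j$, choose $\vartheta_j$ with values in $[0,1]$ that vanishes on the boundary and equals one on a concentric core holding $9/10$ of the cell's volume. Extend it by zero. These functions can be chosen so that, for all $\iota\in\{0,1\}^{\kappa^d}$, the sum $\vartheta^\iota=\sum_j\iota_j\vartheta_j$ is $C_1\kappa$-Lipschitz, where $C_1$ depends only on $d$.

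Take $\kappa=\lfloor(z_1/A)^{1/\beta}/C_1\rfloor$, which is at least one for small $c_0$. Then
$$|\vartheta^\iota(x)-\vartheta^\iota(x')|\le(C_1\kappa\|x-x'\|_\infty)^\beta\le(z_1/A)\|x-x'\|_\infty^\beta.$$
Let $X_t=S_t$ be i.i.d. uniform, let $Z_t$ be independent standard normals, and set
$$\varepsilon_t=Z_t+\vartheta^\iota(S_t)\Delta(Z_t).$$
All slopes are at least one, so
$$|\zeta_{x'}(g_x(z))-z|\le|g_x(z)-g_{x'}(z)|\le\|x-x'\|_\infty^\beta(1+|z|).$$
Each of these laws therefore belongs to $\mathcal P$.

*Step 3: Neighboring laws are close.* We have $\kappa^{-d}\le C(\Gamma/\ell_a)^D$ and $A/h\le C\Gamma$. By (8), $\bar\Phi(z_1-h)\le2ae^\xi$. Lemma A.5 bounds the divergence of the $T$ observations under $\iota_j=1$ from those under $\iota_j=0$ by
$$CT\kappa^{-d}(A/h)^2\bar\Phi(z_1-h)\le Ce^\xi(\Gamma/\psi_T(a))^{2+D}\le Cc_0^{2+D}.$$
By Pinsker's inequality, their total variation distance is at most $1/5$ for small $c_0$.

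*Step 4: No interval suits both laws.* Fix a state in the core of cell $j$ and a score interval with endpoints $l\le u$, possibly infinite. Let $\pi_0,\pi_1$ be its miscoverages under $\iota_j=0,1$. Suppose $|\pi_0/a-1|<\Gamma/4$. Then $\bar\Phi(u)+\bar\Phi(-l)\le3a/2$.

For small $c_0$, (8) gives $\bar\Phi(z_1+A)\ge3a/2$, so $u,-l\ge z_1+A$. Using (8) again,
$$\pi_1=\bar\Phi(u-A)+\bar\Phi(-l-A)\ge e^{Az_1}\pi_0\ge(1+\Gamma)(1-\Gamma/4)a\ge(1+\Gamma/2)a.$$
Thus the relative error is at least $\Gamma/4$ under one of the two laws.

The new state is independent of the past. Conditionally on any value in that core, the probabilities of such an error under the two neighboring laws sum to at least $4/5$. Averaging over $\iota$ and the new state gives an error probability of at least $(9/10)(2/5)>1/3$. Together with (13), this proves (b). $\square$

*Proof of Corollary 5.3.* By Theorem 5.2, uniform consistency is possible exactly when $R_T(a_T)\to0$. For sufficiency, let $\delta$ decrease to zero slowly enough.

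For $s>1$, this condition is equivalent to (6), by (12) and $\log(Tb_T)=O(\log\log T)$. For $s=1$, we have $R_T\ge1$ below $b_T$, so the condition becomes $Ta_T/\ell_{a_T}^D\to\infty$. Separating the cases $a_T\ge T^{-1/2}$ and $a_T<T^{-1/2}$ shows that this is equivalent to $Ta_T/(\log T)^D\to\infty$.

Under (5), $\mathbb P(J_1=0)\to0$, $Nm/T\le1/\log T$ and $mb=\log T$. The cell side $h_0=2\log T/\kappa$ satisfies $h_0^\beta\log T\to0$ for every $\beta>0$. Also $\log(Tb)=O((\log\log T)^2)$, so $\ell_b\sim\log T$.

Lemma A.4 with $\delta=(\log T)^{-1/2}$ gives a pilot error $\omega=o_{\mathbb P}(1)$. Under (6), the quantity $\tau$ of Lemma A.2 at $a=a_T\wedge b$ is then $o_{\mathbb P}(1)$. On $\{\|S_{T+1}\|_\infty\le B\}$, the constants of that lemma are uniform. Let $T\to\infty$ and then $B\to\infty$, using stationarity. $\square$

## A.4. Proof of Theorem 5.4

We use the classical identities $H_{k+1}=zH_k-kH_{k-1}$ and $\bar H_k'=\sqrt k\,\bar H_{k-1}$, together with Mehler's formula on the diagonal:
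$$\sum_{k\ge0}v^{-k}\bar H_k(z)^2=(1-v^{-2})^{-1/2}e^{z^2/(1+v)}\qquad(v>1).\tag{14}$$
The next lemma is a weak form of the Plancherel–Rotach asymptotics, with a direct proof.

**Lemma A.6** (Growth of Hermite polynomials). *If $z\ge2\sqrt k$ and $k\ge1$, then $H_j(z)>0$ for all $j\le k$. If $v>1$ and $B=(1+v)^2/v$, then*
$$\liminf_{k\to\infty}k^{-1}\log\bar H_k(\sqrt{Bk})^2\ge\log v+B/(1+v).$$

*Proof.* The ratios $x_j=H_j(z)/H_{j-1}(z)$ satisfy $x_1=z$ and $x_{j+1}=z-j/x_j$. The numbers $y_j=(z+\sqrt{z^2-4j})/2$ are decreasing and satisfy $y_j=z-j/y_j$. Induction gives $x_j\ge y_j>0$ for $j\le k$. This proves positivity and the bound $\bar H_k(z)^2\ge\prod_{j\le k}(y_j^2/j)$.

When $z^2=Bk$, we have $y_j^2/j=w(j/k)$, where $w(x)\ge v$ solves $x=Bw/(1+w)^2$. The function $\log w$ is decreasing and integrable. Its Riemann sums therefore converge to
$$\int_0^1\log w(x)\,dx=\log v+\int_v^\infty\frac{B}{(1+w)^2}\,dw=\log v+\frac B{1+v}.\qquad\square$$

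*Proof of Theorem 5.4.* (a) Choose $\gamma'\in(\gamma,\gamma^*(\mu))$. By the definition of $\gamma^*$ and continuity, there is $v\in(1,e^{2\mu})$ with
$$\eta:=2-\frac{\log v}{\mu}-\frac{4\gamma'}{1+v}>0.$$
Let $d_k$ be the Hermite coefficients of $\widetilde g-g_t$. The hypotheses and $e^{-\mu K}\le r$ give
$$\sum_kd_k^2v^k\le O_{\mathbb P}(r^2v^K)+L^2\sum_{k\ge K}(ve^{-2\mu})^k=O_{\mathbb P}\big(r^{2-(\log v)/\mu}\big).$$
By Cauchy–Schwarz and (14),
$$\sup_{z^2\le4\gamma'\ell_r}|\widetilde g(z)-g_t(z)|^2=O_{\mathbb P}(r^\eta).$$
Because $g_t$ is increasing, the same bound holds for $\widehat g$. This range includes every $z$ with $\bar p(z)\ge r^{2\gamma'}$, and $\zeta_t$ is $1/\lambda$-Lipschitz.

Take $0<\eta'<\min\{\eta/2,\,2(\gamma'-\gamma)\}$. With probability tending to one, Lemma A.1 applies to $\zeta_t\circ\widehat g$ with $a=r^{2\gamma}$ and $\omega=r^{\eta'}$. Conclude by (7).

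(b) The function $\gamma^*$ is continuous and equals one on $(0,1]$. We can therefore choose $\mu'>\mu\vee1$ and $\gamma'$ with $\gamma^*(\mu')<\gamma'<\gamma$. Let $k$ be the smallest odd integer at least $\ell_r/\mu'$. Consider i.i.d. scores with quantile curves
$$g^{(0)}(z)=z,\qquad g^{(1)}(z)=z+\Delta(z),\qquad \Delta=k^{-1}e^{-\mu'k}\bar H_k.$$

Since $k-1$ is even, Lemma A.6 gives $\Delta'>0$ for $|z|\ge2\sqrt k$. For $|z|\le2\sqrt k$, (14) gives
$$\Delta'(z)^2\le C_v\exp\{k(-2\mu'+\log v+4/(1+v))\}.$$
This tends to zero for a fixed $v$ close to one, because $\mu'>1$. Both curves thus satisfy Assumption 4 for small $r$.

Let the base learner return the coefficients of $g^{(0)}$ under both laws. Its error is at most $r$. By Lemma A.5, the divergence between the two samples is at most $Tr^2(1+k)/k^2\to0$. Their total variation distance therefore tends to zero.

Put $B=4\gamma'\mu'>4$ and $z_*=\sqrt{Bk}$, and let $v>1$ solve $(1+v)^2/v=B$. The inequality $\gamma'>\gamma^*(\mu')$ implies $\log v+B/(1+v)>2\mu'$. By Lemma A.6, $\Delta(z_*)$ grows exponentially in $k$.

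Let $a=r^{2\gamma}$, and take an interval with miscoverage at least $a/2$ under $g^{(0)}$. One of its tails has mass at least $a/4$. Both laws are symmetric, so assume it is the upper tail. The upper endpoint is then at most $\bar\Phi^{-1}(a/4)=O(\sqrt k)$, which is below $g^{(1)}(z_*)$ for small $r$. Under $g^{(1)}$, its miscoverage is consequently at least
$$\bar\Phi(z_*)=r^{2\gamma'+o(1)}\ge2a.$$
No interval has relative error below $1/2$ under both laws. The two error probabilities of any rule thus sum to at least $1-o(1)$, which proves (b). $\square$
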